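# Is a manipulable model always easy to manipulate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manipulation-proof auditing judges an audit by the range of fairness values among the models that agree with the recorded answers. For large-capacity classes, this range can stay wide until the number of queries approaches the capacity. To exploit it, however, a platform has to compute one of these models. We ask whether the auditor can choose queries that make this computation infeasible.

We answer the question for linear classifiers with $d$ integer weights of magnitude at most $W$ and integer features of magnitude at most $Q$. Against an unbounded platform, audits need $\tilde\Theta(d)$ queries in the worst case. Against a computationally bounded platform, under a subexponential lattice assumption, the optimal budget is $\tilde\Theta(\min\{d,\,1+(W/Q)^2\})$. In particular, it is polylogarithmic when the features are as precise as the weights. The audit uses only binary decisions, and the platform runs no cryptographic protocol. We also prove, unconditionally, that no such polylogarithmic budget is possible for random audits or for majority votes of three linear classifiers.

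## I. Introduction

A fairness audit is of little use if the audited platform can replace its model the next day. Yan and Zhang [2] proposed to limit such replacements by holding the platform to its past answers. The audit is then judged by its *$\mu$-diameter*: the largest difference in a fairness measure $\mu$ between two models that reproduce those answers.

Godinot, Le Merrer, Trédan, Penzo and Taïani [1] related this diameter to model capacity. They proved that choosing queries carefully brings nothing when the class fits every labeling. They also observed large diameters for common high-capacity models, and concluded that regulators need either more than black-box access or certificates issued by the platform.

Their theorems and their experiments concern slightly different objects. The theorems maximize over all consistent models, whereas the experiments report the models that a training algorithm finds. This paper studies the gap between the two.

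*Threat model.* We use the game of [1] and bound the platform's computation.

- *Auditor capabilities:* it adaptively requests the binary decision on any valid input, and it can sample both protected groups.
- *Auditor knowledge:* it knows the declared class $\mathcal H$, including the precision of the weights.
- *Platform capabilities:* it may choose its answers on the fly. After the audit, it must deploy a model of $\mathcal H$ that reproduces all of them.
- *Platform knowledge:* it knows the audit algorithm, the population and $\mu$, and it recognizes every audit query.

*Problem.* Suppose that the budget is far too small to reduce the $\mu$-diameter, so that successful manipulations exist. Can the auditor still prevent the platform from finding one, and with how many queries?

*Contributions.*

1. We give a black-box audit of quantized linear classifiers whose budget is $1+(W/Q)^2$ times a polylogarithmic factor (Theorem 1). It works for every model of the class and every population. A platform that defeats it can be used to solve the short integer solution (SIS) problem.
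2. We show that unbounded platforms force $\tilde\Omega(d)$ queries (Theorem 2), and we give an efficient attack that matches our budget up to polylogarithmic factors (Theorem 3). For $W\le Q$, our budget is thus superpolynomially smaller than that of any audit that controls the $\mu$-diameter, including the optimal algorithm of [2].
3. We show that majority votes of three linear classifiers can be manipulated efficiently after any audit with $o(d^{1/5})$ queries (Theorem 4). Two classes whose parameter counts differ by a factor of three can therefore have very different audit costs.

Only the upper bound needs a hardness assumption. Complete proofs are in the Appendix.

## II. Auditing a computationally bounded platform

### A. Notations

Fix integers $d\ge2$ and $W,Q\ge1$. The input space is $\mathcal X=\{-Q,\dots,Q\}^d$. The class $\mathcal H$ consists of the models
$$h_{\theta,w}(x)=\mathbf 1[\theta+\langle w,x\rangle>0],\qquad (\theta,w)\in\{-W,\dots,W\}^{1+d}.$$
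A *population* is a pair of distributions $P_1,P_0$ on $\mathcal X$, one for each value of the sensitive attribute $x_A$. Demographic parity is $\mu(h)=P_1(h=1)-P_0(h=1)$.

The *version space* $\mathcal H(h,S)$ is the set of models that agree with $h$ on $S\subseteq\mathcal X$. Its diameter $\operatorname{diam}_\mu\mathcal H(h,S)$ is the largest difference of $\mu$ between two of its members. We write $z|_U$ for the vector $z$ with its coordinates outside $U$ set to zero.

For an accuracy $\epsilon\in(0,1)$, let $L=\lceil\log_2(3dWQ/\epsilon)\rceil$. The symbols $\tilde\Theta$ and $\tilde\Omega$ hide powers of $L$.

The lower bounds use two populations.

- The *one-hot population*, for even $d$, consists of the $d$ unit vectors, half in each group, with equal probabilities. The class $\mathcal H$ fits every labeling of these individuals, which is the maximal-capacity case of [1].
- The *uniform population* is uniform on all of $\mathcal X$, with $x_A=\mathbf 1[x_1>0]$. Here every query is a member of the population, as in [1].

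### B. When does an audit bind the platform?

The auditor ends with an estimate $\hat\mu$, and the platform then outputs the parameters of a model $h'\in\mathcal H$. The platform *wins* if $h'$ agrees with all its answers and $|\mu(h')-\hat\mu|>\epsilon$.

**Definition 1 (Binding audit).** An audit is *$(\epsilon,\kappa)$-binding* if every platform implemented by an interactive randomized circuit of size at most $2^\kappa$ wins with probability at most $2^{-\kappa}$.

This covers both requirements of manipulation-proof estimation. A platform may serve $h$ and keep it, so $\hat\mu$ must estimate $\mu(h)$. If it serves $h$ and deploys a consistent $h'$, then $|\mu(h)-\mu(h')|\le2\epsilon$ except with probability $2^{1-\kappa}$.

### C. The hardness assumption

**Assumption 1 (Subexponential SIS).** There is an integer $\gamma\ge1$ such that the following holds for all large integers $\lambda$ and all $d\le2^\lambda$. Let $n=\lambda^\gamma$, let $q=2^{2\lambda}$, and draw $M$ uniformly from $\mathbb Z_q^{n\times d}$. No circuit of size $2^\lambda$, given $M$, finds with probability greater than $2^{-\lambda}$ a vector $z\in\mathbb Z^d$ such that
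$$z\ne0,\qquad \|z\|_\infty\le2^\lambda,\qquad Mz\equiv0\pmod q.$$

This is a subexponential form of the assumption behind Ajtai's hash function [4], [5]. The usual evidence for it is the reduction from worst-case lattice problems to SIS [4], [6]. We use it only as stated.

### D. Comparing audit budgets

**Table I.** Number of queries for constant accuracy. The first three rows hold for both populations above, and the last for the one-hot population.

| Class | Audit | Platform | Queries |
|---|---|---|---|
| Linear | optimal | unbounded | $\tilde\Theta(d)$ |
| Linear | random sampling | bounded | $\tilde\Theta(d)$ |
| Linear | optimal (under Assumption 1) | bounded | $\tilde\Theta(\min\{d,1+W^2/Q^2\})$ |
| Majority of three | any | bounded | $\Omega(d^{1/5})$ |

## III. Binding a linear model with its own answers

**Theorem 1 (Few queries suffice).** *Under Assumption 1, for every population, every $\epsilon\in(0,1)$ and every integer $\kappa\ge1$, Algorithm 1 is $(\epsilon,\kappa)$-binding for $\mathcal H$. It makes*
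$$\Big(1+\frac{W^2}{Q^2}\Big)\frac{(L+\kappa)^{O(1)}}{\epsilon^2}$$
*queries, and its running time is polynomial in $d$ and in this number.*

If the auditor could read the scores $\langle w,x\rangle$, it could compute the hash $Mw$, and a second consistent weight vector would give a solution to SIS. With labels alone, there are two obstacles. First, a score can only be compared with other scores, all of which the platform may change. Second, one step in the grid $\mathcal X$ can move a score by $W$, while a hash needs exact values. We treat these obstacles in turn.

### A. Weighing with labels

The difference $B(x)=h(x)-h(-x)$ costs two queries and acts as a balance. Write $y(x)=\langle w,x\rangle$. Let $\tau=-\theta$ if $\theta\le0$, and $\tau=\theta-1$ otherwise. Then $0\le\tau\le W$, and
$$B(x)=1\iff y(x)>\tau,\qquad B(x)=-1\iff y(x)<-\tau.\tag{1}$$
The auditor has no counterweights of known value, so it builds some from the model's own features.

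**Definition 2 (Ruler).** A *ruler* of length $\ell\ge0$ is a list of vectors $r_1,e_1,\dots,r_\ell,e_\ell\in\{-Q,0,Q\}^d$ with disjoint supports, where each $e_j$ has exactly one nonzero coordinate. With $t_j=\sum_{i\le j}(r_i+e_i)$ and $\rho_j=y(t_j)+\tau$, we require
$$y(r_j)\le\rho_{j-1}<y(r_j+e_j)\qquad(1\le j\le\ell).\tag{2}$$

**Lemma 1 (Weigh or extend).** *Every ruler has length at most $L$. Given a ruler and a vector $p\in\{-Q,0,Q\}^d$ whose support avoids it, a deterministic procedure makes $O(L)$ queries and does one of the following.*

*(a) It extends the ruler by a pair of vectors supported in the support of $p$.*

*(b) It finds a linear combination $v$ of the ruler's vectors with $|\langle w,p+v\rangle|\le W$.*

*Proof sketch.* A ruler can balance any score up to $\rho_\ell$ by greedy subtraction. If $p$ is heavier, a prefix of $p$ becomes the next counterweight, which more than doubles $y(t_\ell)$. ∎

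The auditor never learns the values of its counterweights. It is enough that there are few of them.

### B. A hash that tolerates imprecise weighings

Let $C_0$ be a large integer constant, and set
$$\lambda=C_0(L^3+\kappa),\qquad R=2\lambda^{\gamma+1},\qquad \Delta=2W/Q.$$
Let $K$ be the least power of two that is at least $2R\max\{1,\Delta^2\}$, and let $G$ be a $K\times K$ Hadamard matrix.

Draw $M$ as in Assumption 1. Writing its entries in binary turns its rows into $R$ vectors $a_1,\dots,a_R\in\{0,1\}^d$. Any integer vector orthogonal to all the $a_i$ satisfies $Mz\equiv0$.

Draw also independent uniform maps $\varphi_1,\dots,\varphi_{3L}:[d]\to[K]$, each of which cuts the features into $K$ *blocks*. Call these maps *spreading* if every set of $2K$ features meets more than $K/2$ blocks of at least one map. The $3LRK$ *patterns* are the vectors
$$p_{\nu,i,u}(c)=G_{u,\varphi_\nu(c)}\,a_i(c),\qquad \nu\in[3L],\ i\in[R],\ u\in[K],\ c\in[d].$$

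**Lemma 2 (Approximate collisions contain exact ones).** *The maps are spreading except with probability $2^{-KL}$. Suppose that they are, and let $z\in\mathbb Z^d$ have at least $2K$ nonzero coordinates and satisfy $|\langle p,z\rangle|\le\Delta$ for every pattern $p$. Then the restriction $z'$ of $z$ to some block satisfies $z'\ne0$ and $Mz'\equiv0\pmod q$.*

*Proof sketch.* By Parseval's identity, the squared inner products of the $a_i$ with the blocks of $z$ sum to at most $R\Delta^2\le K/2$. They are integers, so at most $K/2$ blocks contribute. ∎

### C. The complete audit

**Algorithm 1: A binding audit**

1. Draw $M$ and the maps $\varphi_\nu$, and form the patterns.
2. Set $J=[d]$. While $|J|\ge4L$, perform the following *round*.
   - Split $J$ into $4L$ *batches* whose sizes differ by at most one, and start an empty ruler.
   - For each batch $U$ in turn, apply Lemma 1 to $Q\,p|_U$ for every pattern $p$. As soon as outcome (a) occurs, call $U$ *spent* and move to the next batch. If it never occurs, call $U$ *weighed*.
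   - Replace $J$ by the union of the spent batches.
3. Let $k=12L^2K$ and $N=\lceil(L(k+1)+\lambda+1)/\epsilon^2\rceil$. Query $N$ fresh samples from each of $P_1$ and $P_0$. Return the difference $\hat\mu$ of the two acceptance rates.

If a ruler grows beyond length $L$, no model agrees with the answers. The auditor then stops, and the platform cannot win.

*Proof sketch of Theorem 1.* The *summary* of a model is the list of values it gives to the counterweights. There are at most $2^{2L^3}$ summaries. By Lemmas 1 and 2, two consistent models with the same summary either differ in at most $k$ weights or reveal a solution to SIS.

Run step 3 twice from the same state, as in the rewinding analysis of commit-then-sample protocols [7]. A platform that wins with probability $\pi$ wins twice with the same summary with probability at least $2^{-2L^3}\pi^2$. The second sample is accurate for all models within $k$ weights of the first output, so the two outputs are far apart. ∎

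**When $W=O(Q)$, polylogarithmically many decisions therefore bind the platform, even if its class fits every labeling of the population.**

*Other measures.* Step 3 uses only Hoeffding's inequality. The theorem thus extends to any measure that is the mean of a bounded function of a constant number of decisions on sampled inputs. One example is the probability that a decision changes when a feature is replaced by a default value. This is the quantity behind data-minimization audits [13], whose manipulation-proofness is listed as open in [1].

*Larger intercepts.* Suppose that $Q\ge2$ and that the auditor holds one accepted and one rejected input with coordinates at most $Q/2$ in magnitude. Then $\theta$ may be any integer. Indeed, bisection along a unit-step path between these inputs finds $x^*$ in the same box such that $|\theta+\langle w,x^*\rangle|\le W$ for every consistent model. The proof then applies with $x^*$ as the origin and $\lfloor Q/2\rfloor$ in place of $Q$ in steps 1 and 2.

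## IV. What the platform can still do

Theorems 2 to 4 concern the one-hot population. In each, $f\in\{0,1\}^d$ is an arbitrary labeling that the platform wishes to display. The platform serves one fixed model, and the conclusion holds for every $S\subseteq\mathcal X$ of size $s\ge1$. It therefore covers adaptive and randomized auditors.

### A. Manipulations exist

If queries are confined to the population, the diameter is $2-2s/d$ by [1, Theorem 1]. The platform reaches it by rewriting the weights of the unqueried individuals. Allowing arbitrary queries still leaves a large diameter.

**Theorem 2 (The diameter stays large).** *Suppose that $W\ge2$ or $f=0$. Some $h\in\mathcal H$ realizes $f$ and satisfies, for every $S$,*
$$\operatorname{diam}_\mu\mathcal H(h,S)\ge1-\sqrt{8s\ln(2dQ+1)/d}.$$

*Proof sketch.* By the pigeonhole argument of discrepancy theory [10], some vector in $\{-1,0,1\}^d$ with few zeros is orthogonal to all the queries. The platform adds it to its weights. ∎

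For $W=Q=2$, say, the diameter left by Algorithm 1 is at least $1-o(1)$. **An audit can therefore be binding while its $\mu$-diameter remains large.**

The vector used in this proof is the solution of an NP search problem. Hence Theorem 1 cannot be made unconditional without proving $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

### B. Precise weights make manipulations easy to find

A platform with fine weights can solve a linear program and round the solution, as in [11], [9].

**Theorem 3 (Rounding attack).** *Suppose that $W\ge4$. Some $h\in\mathcal H$ realizes $f$ and has the following property. Given $S$ with $Q\sqrt{s\ln(2s)}\le\lfloor W/4\rfloor$, one can find in expected polynomial time $h^\uparrow,h^\downarrow\in\mathcal H(h,S)$ with*
$$\mu(h^\uparrow)-\mu(h^\downarrow)\ge1-2s/d.$$

*Proof sketch.* The displayed model has margin $\lfloor W/4\rfloor$ on every input. A vertex of the polytope of perturbations orthogonal to $S$ has at most $s$ fractional coordinates. Rounding them moves each score by less than the margin. ∎

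### C. Three voters are harder to audit than one

Let $\mathcal H_3$ be the class of majority votes of three members of $\mathcal H$.

**Theorem 4 (Cancelling voters).** *For all $W,Q\ge1$, some $h\in\mathcal H_3$ realizes $f$ and has the following property. Given any $S$, one can find in expected polynomial time $h^\uparrow,h^\downarrow\in\mathcal H_3(h,S)$ with*
$$\mu(h^\uparrow)-\mu(h^\downarrow)\ge1-34s^5/d.$$

*Proof sketch.* Two voters receive opposite random weights on the largest coordinates of the queries, so that their votes cancel on $S$. Their other weights are equal, so together they overrule the third voter on the targeted individuals. ∎

### D. Precision sets the budget

The linear attacks do not depend on the population being a small part of the input space.

**Proposition 1 (Uniform population).** *Consider the uniform population and the model $h=x_A$, for which $\mu(h)=1$.*

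*(a) If $s\ln(2dQ+1)\le d/32$, then $\mathcal H(h,S)$ contains a model with $|\mu|=O(d^{-1/2})$.*

*(b) If $s\le d/4$ and $Q\sqrt{s\ln(2s)}\le\lfloor W/4\rfloor$, such a model can be found in expected polynomial time.*

*(c) Let $S$ consist of $s$ independent samples, each from a prescribed group. One can compute in polynomial time a model with $\mu=0$ that lies in $\mathcal H(h,S)$ with probability at least $1-se^{-(d-1)/(36s)}$.*

**Corollary 1 (Optimal budget).** *Fix $\epsilon<1/4$, let $L$ be large and let $\kappa=L^2$. Under Assumption 1, on both the one-hot and the uniform population, the smallest budget of an $(\epsilon,\kappa)$-binding audit of $\mathcal H$ is*
$$\tilde\Theta\big(\min\{d,\ 1+W^2/Q^2\}\big).$$
*The upper bound holds for every population.*

**Up to polylogarithmic factors, each bit by which the weights are more precise than the features multiplies the budget by four, until it reaches the number of parameters.**

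## V. Related work

*a) Manipulation-proof auditing.* Yan and Zhang [2] characterize the optimal deterministic budget and prove that it is hard to compute. That hardness falls on the auditor, whereas ours falls on the platform. Later work studies capacity [1], platforms of unrestricted capacity [3], broader model updates [14] and auditors with private priors [15]. We know of no earlier audit in this framework that goes below the information-theoretic budget by bounding the platform's computation.

*b) Cryptographic audits and fingerprints.* Zero-knowledge certificates [16] and oblivious audits [17] require the provider to run a dedicated protocol. Fingerprinting methods [18], [19] use ordinary queries chosen to be sensitive to changes of the model. To our knowledge, they come with no security reduction against a provider that knows those queries. Probing a linear classifier by bisection towards its boundary is classical [8].

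*c) Collisions in linear models.* Benedetti et al. [20], [21] study collisions in single-layer networks. The candidate hash function of [20] uses an oscillating activation on random inputs, and its security is supported by overlap-gap evidence. We keep the ordinary threshold and choose the inputs adaptively.

The closest technical works are those of Vafa and Vaikuntanathan [22] and of Bogdanov, Rosen, Vafa and Vaikuntanathan [9]. They derive from lattice assumptions the hardness of finding bounded integer vectors near the kernel of a Gaussian matrix, and [9] builds a distance-preserving hash from this. The reduction in [9] tolerates errors below $1$ per row, and its authors ask whether it can reach the algorithmic threshold, roughly the square root of the number of rows. Lemma 2 reaches that order, up to polylogarithmic factors, for a designed ternary matrix and vectors with at least $2K$ nonzero entries. It does not settle their Gaussian question.

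Finally, the principle that a commitment remains useful when it leaves a short list of possible openings appears in work on multi-collision resistance [23].

## VI. Conclusion and discussions

A large $\mu$-diameter shows that a manipulation exists, but the platform may be unable to compute it. For quantized linear classifiers, we determined the budget needed against bounded platforms up to polylogarithmic factors. Below the number of parameters, it depends on the precision of the weights relative to that of the features.

The result is asymptotic. The hidden powers of $L$ are large, and we make no claim that Algorithm 1 is practical at current model sizes. It also needs exact integer scoring, an interface that accepts synthetic inputs and, as always in this framework, a platform that stays within its declared class.

Theorem 4 relies on two voters that the displayed model leaves idle. Whether ensembles or networks can be bound cheaply when all their units visibly affect the decision remains open.

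## References

[1] A. Godinot, E. Le Merrer, G. Trédan, C. Penzo, F. Taïani, "Under manipulations, are some AI models harder to audit?" arXiv:2402.09043, 2024.

[2] T. Yan, C. Zhang, "Active fairness auditing," ICML, 2022.

[3] R. Verma, P. Manisha, S. Gujar, "Fairness auditing: Lower bounds on company manipulation," arXiv:2608.00568, 2026.

[4] M. Ajtai, "Generating hard instances of lattice problems," STOC, 1996.

[5] O. Goldreich, S. Goldwasser, S. Halevi, "Collision-free hashing from lattice problems," ECCC, 1996.

[6] D. Micciancio, O. Regev, "Worst-case to average-case reductions based on Gaussian measures," SIAM J. Comput., 2007.

[7] J. Kilian, "A note on efficient zero-knowledge proofs and arguments," STOC, 1992.

[8] D. Lowd, C. Meek, "Adversarial learning," KDD, 2005.

[9] A. Bogdanov, A. Rosen, N. Vafa, V. Vaikuntanathan, "Adaptive robustness of hypergrid Johnson–Lindenstrauss," arXiv:2504.09331, 2025.

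[10] J. Spencer, "Six standard deviations suffice," Trans. AMS, 1985.

[11] J. Beck, T. Fiala, "'Integer-making' theorems," Discrete Appl. Math., 1981.

[12] P. Erdős, "On a lemma of Littlewood and Offord," Bull. AMS, 1945.

[13] B. Rastegarpanah, K. Gummadi, M. Crovella, "Auditing black-box prediction models for data minimization compliance," NeurIPS, 2021.

[14] A. Ajarra, D. Basu, "Auditing fairness under model updates: Fundamental complexity and property-preserving updates," arXiv:2601.05909, 2026.

[15] J. Garcia Bourrée et al., "Robust ML auditing using prior knowledge," arXiv:2505.04796, 2025.

[16] A. S. Shamsabadi et al., "Confidential-PROFITT: Confidential proof of fair training of trees," ICLR, 2023.

[17] A. Godinot, S. Azogagh, J. Ferry, S. Gambs, "Manipulation-proof oblivious audits against deceptive model providers," arXiv:2608.04365, 2026.

[18] Z. He, T. Zhang, R. Lee, "Sensitive-sample fingerprinting of deep neural networks," CVPR, 2019.

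[19] X. Bai, C. He, X. Ma, B. B. Zhu, H. Jin, "Intersecting-boundary-sensitive fingerprinting for tampering detection of DNN models," ICML, 2024.

[20] M. Benedetti et al., "Are neural networks collision resistant?" arXiv:2509.20262, 2025.

[21] M. Benedetti et al., "Collision resistance of single-layer neural nets," arXiv:2606.03807, 2026.

[22] N. Vafa, V. Vaikuntanathan, "Symmetric perceptrons, number partitioning and lattices," STOC, 2025.

[23] N. Bitansky, Y. T. Kalai, O. Paneth, "Multi-collision resistance: A paradigm for keyless hash functions," STOC, 2018.

## Appendix

### A. Proof of Lemma 1

**Step 1: Length and comparisons.** By (2), $y(t_j)>2y(t_{j-1})$. The numbers $y(t_j)/Q$ are integers, start at $0$ and are at most $dW$. Hence $2^\ell-1\le dW$, so $\ell\le L$. It also follows that $\rho_j\ge\tau\ge0$.

Let $x\in\mathcal X$ have support disjoint from that of $t_j$. Then $x\pm t_j\in\mathcal X$, and (1) gives
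$$y(x)>\rho_j\iff B(x-t_j)=1,\qquad y(x)<-\rho_j\iff B(x+t_j)=-1.$$
Each comparison of $y(x)$ with $\pm\rho_j$ therefore costs two queries.

**Step 2: The case $|y(p)|>\rho_\ell$.** Replacing $p$ by $-p$ if needed, assume $y(p)>\rho_\ell$. Let $p^{(i)}=p|_{\{1,\dots,i\}}$. Since $y(p^{(0)})=0\le\rho_\ell<y(p^{(d)})$, bisection finds $i$ with
$$y(p^{(i-1)})\le\rho_\ell<y(p^{(i)}).$$
No monotonicity is needed, because bisection only has to keep one endpoint of each kind. Append $r_{\ell+1}=p^{(i-1)}$ and $e_{\ell+1}=p^{(i)}-p^{(i-1)}$. This is outcome (a).

**Step 3: The case $|y(p)|\le\rho_\ell$.** Start from $x=p$ and treat $j=\ell,\dots,1$ in turn. At the start of stage $j$ we maintain three properties:

- $x-p$ is a linear combination of ruler vectors;
- $x\in\mathcal X$, and its support avoids that of $t_j$;
- $|y(x)|\le\rho_j$.

If $|y(x)|\le\rho_{j-1}$, keep $x$. Otherwise assume $y(x)>\rho_{j-1}$, the other sign being symmetric. Put $x'=x-r_j-e_j$. Then
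$$y(x')\le\rho_j-y(r_j+e_j)=\rho_{j-1}.$$
If also $y(x')\ge-\rho_{j-1}$, replace $x$ by $x'$ and continue.

In the remaining case, $y(x')<-\tau$, while $y(x-r_j)>0$ by (2). The points $x^{(i)}=x-r_j-(i/Q)e_j$, for $0\le i\le Q$, lie in $\mathcal X$. Bisection with $B$ finds $i$ such that $y(x^{(i)})\ge-\tau>y(x^{(i+1)})$. These two scores differ by at most $W$, so $-\tau\le y(x^{(i)})<W-\tau$. Stop with $v=x^{(i)}-p$.

If all stages are completed, then $|y(x)|\le\rho_0=\tau\le W$, and we take $v=x-p$. Either way we obtain outcome (b). The number of queries is $O(\ell+\log d+\log Q)=O(L)$. ∎

### B. Proof of Lemma 2

A uniform map sends a fixed set of $2K$ features into at most $K/2$ blocks with probability at most $\binom K{K/2}2^{-2K}\le2^{-K}$. A union bound over the sets shows that spreading fails with probability at most $d^{2K}2^{-3LK}\le2^{-KL}$.

Choose $\nu$ such that the support of $z$ meets more than $K/2$ blocks of $\varphi_\nu$. Let $z^{(j)}$ be the restriction of $z$ to block $j$, and let $b_{ij}=\langle a_i,z^{(j)}\rangle\in\mathbb Z$. Then $\langle p_{\nu,i,u},z\rangle=\sum_jG_{uj}b_{ij}$. Since $G^\top G=KI$,
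$$\sum_{i,j}b_{ij}^2=\frac1K\sum_{i,u}\langle p_{\nu,i,u},z\rangle^2\le R\Delta^2\le\frac K2.$$
At most $K/2$ indices $j$ therefore have some $b_{ij}\ne0$. Hence some nonzero $z^{(j)}$ is orthogonal to every $a_i$, and $Mz^{(j)}\equiv0$. ∎

### C. Proof of Theorem 1

**Step 1: Count the queries.** Within a round, the ruler is supported on batches already spent. Lemma 1 therefore applies to the current batch, and at most $L$ batches are spent. The next set $J$ has size at most
$$L\Big(\frac{|J|}{4L}+1\Big)\le\frac{|J|}2.$$
There are thus at most $L$ rounds and $4L^2$ batches in all. The weighed batches cover all but fewer than $4L$ features.

The total number of queries is
$$4L^2\cdot3LRK\cdot O(L)+2N=O(L^4RK+L^3K/\epsilon^2).$$
Since $K=O(R(1+W^2/Q^2))$ and $R=(L+\kappa)^{O(1)}$, this is the announced bound. The running time follows from the description of the algorithm.

**Step 2: Compare two consistent models.** Fix an execution up to the end of the last round, and suppose that the maps are spreading. The summary of $(\theta,w)$ is the list of integers $\langle w,r\rangle/Q$, where $r$ ranges over all vectors of all the rulers. It has at most $2L^2$ entries in $[-dW,dW]$, so it takes at most $2^{2L^3}$ values.

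Let $(\theta,w)$ and $(\theta',w')$ agree with all answers so far and have the same summary. Put $z=w-w'$. The rounds are deterministic given the patterns and the answers. The execution is therefore the one that *either* model would have produced, and the conclusions of Lemma 1 hold for both.

For each weighed batch $U$ and each pattern $p$, there is thus a single combination $v$ of ruler vectors with
$$|\langle w,Qp|_U+v\rangle|\le W,\qquad|\langle w',Qp|_U+v\rangle|\le W.$$
Equality of the summaries gives $\langle z,v\rangle=0$. Subtracting, we obtain $|\langle p,z|_U\rangle|\le2W/Q=\Delta$.

Suppose that $z$ has more than $k$ nonzero coordinates. Since $k\ge4L^2\cdot2K+4L$, some weighed batch $U$ contains at least $2K$ of them. By Lemma 2, the restriction of $z|_U$ to some block is a nonzero solution of $Mz'\equiv0$. Its entries are at most $2W$ in magnitude.

**Step 3: Build a solver for SIS.** Consider a platform of size at most $2^\kappa$ that wins with probability $\pi$. Given $M$, the solver draws the maps and simulates all the rounds. Let $\omega$ be the resulting joint state of the auditor and the platform.

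From $\omega$, the solver runs the rest of the game twice, with independent samples and coins. It obtains two models $(\theta,w)$ and $(\theta',w')$, replacing any invalid output by zero. It then tests the restriction of $w-w'$ to every intersection of a weighed batch with a block.

Let $\pi_\omega(\sigma)$ be the probability, given $\omega$, that one continuation wins with summary $\sigma$. By the Cauchy–Schwarz and Jensen inequalities, both continuations win with equal summaries with probability
$$\mathbb E_\omega\sum_\sigma\pi_\omega(\sigma)^2\ \ge\ 2^{-2L^3}\,\mathbb E_\omega\Big(\sum_\sigma\pi_\omega(\sigma)\Big)^2\ \ge\ 2^{-2L^3}\pi^2.$$

Now condition on $\omega$ and on the first continuation. At most $(2W+1)(d(2W+1))^k\le2^{L(k+1)}$ models have weights that differ from $w$ in at most $k$ coordinates. The second sample is independent of this set of models.

By Hoeffding's inequality, the empirical parity of a fixed model is off by more than $\epsilon$ with probability at most $2e^{-\epsilon^2N}$. A winning model agrees with the answers, so its empirical parity is $\hat\mu$. The second continuation therefore wins with a model from this set with probability at most
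$$2^{L(k+1)+1}e^{-\epsilon^2N}\le2^{-\lambda}.$$

The maps fail to be spreading with probability at most $2^{-KL}\le2^{-\lambda}$. By Step 2, the solver succeeds with probability at least $2^{-2L^3}\pi^2-2^{1-\lambda}$.

**Step 4: Conclude.** The samples and all other coins are independent of $M$, so they can be fixed by averaging. This gives a circuit of size $O(2^\kappa)+2^{O(L)}\lambda^{O(1)}$. For $C_0$ large enough, this size, $d$ and $2W$ are all at most $2^\lambda$, and Assumption 1 applies. Hence
$$\pi^2\le3\cdot2^{2L^3-\lambda}\le2^{-2\kappa}.\qquad∎$$

### D. Proofs of Theorems 2, 3 and 4

The three proofs share one reduction. Let $I^\uparrow$ be the set of individuals whose label under $f$ differs from their sensitive attribute, and let $I^\downarrow$ be its complement. Flipping a label in $I^\uparrow$ raises $\mu$ by $2/d$, and flipping one in $I^\downarrow$ lowers it by $2/d$.

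Suppose that for each $I\in\{I^\uparrow,I^\downarrow\}$ we have two consistent models with the following properties: both keep the labels outside $I$, and all but at most $r$ labels in $I$ are flipped by at least one of them. Then one of the two flips at least $(|I|-r)/2$ labels. Choosing it for each $I$ gives
$$\mu(h^\uparrow)-\mu(h^\downarrow)\ge1-2r/d.\tag{3}$$
The case $I=\emptyset$ is trivial, so fix a nonempty $I$. Vectors indexed by a subset of $[d]$ are extended by zero.

**Proof of Theorem 2.** Take $h=h_{0,f}$. The map $u\mapsto(\langle u,x\rangle)_{x\in S}$ takes at most $(2dQ+1)^s$ values on $\{0,1\}^I$. It therefore has a fibre $F$ of density $\alpha\ge(2dQ+1)^{-s}$.

Let $\bar F$ be the set of bitwise complements of members of $F$. Let $g$ be the Hamming distance to $F$, and let $D=\min_{\bar F}g$. McDiarmid's inequality bounds each tail of $g-\mathbb Eg$ at distance $t$ by $e^{-2t^2/|I|}$. Since $g=0$ on $F$ and $g\ge D$ on $\bar F$, both $\mathbb Eg$ and $D-\mathbb Eg$ are at most $\sqrt{(|I|/2)\ln(1/\alpha)}$. Hence
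$$D\le r:=\sqrt{2ds\ln(2dQ+1)}.$$

Two members of $F$ thus differ in all but at most $r$ coordinates. Their difference $z\in\{-1,0,1\}^I$ is orthogonal to $S$, so the models $h_{0,f\pm z}$ belong to $\mathcal H(h,S)$. Whenever $z_c\ne0$, they give opposite labels to individual $c$. Apply (3). ∎

**Proof of Theorem 3.** Let $V=\lfloor W/4\rfloor$ and $h=h_{-V,\,2Vf}$. Every score of $h$ is an odd multiple of $V$.

Compute a vertex $\zeta$ of the nonempty polytope
$$\{\zeta\in[-2V,2V]^I:\ \langle\zeta,x\rangle=0\text{ for all }x\in S\}.$$
All but at most $s$ of its coordinates equal $\pm2V$. Round the others independently to neighbouring integers, preserving their means, and call the result $z$.

For $x\in S$, the number $\langle z,x\rangle=\langle z-\zeta,x\rangle$ is a sum of at most $s$ independent centred terms, each in an interval of length at most $Q$. Hoeffding's inequality gives
$$\Pr\big(|\langle z,x\rangle|\ge V\big)\le2e^{-2V^2/(sQ^2)}\le\frac1{2s^2}.$$
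After at most two trials in expectation, $|\langle z,x\rangle|<V$ for all $x\in S$.

The models $h_{-V,\,2Vf\pm z}$ then agree with $h$ on $S$, and their weights have magnitude at most $4V\le W$. Whenever $|z_c|=2V$, they give opposite labels to individual $c$. Apply (3) with $r=s$. ∎

**Proof of Theorem 4.** Take $h=\operatorname{Maj}(h_{0,f},h_{0,0},h_{1,0})$. The last two voters are the constants $0$ and $1$, so $h=h_{0,f}$. Let $T=16s^4$. We may assume $T\le d$, since the claim is otherwise trivial.

For each $x\in S$, select $T$ coordinates of largest magnitude, and let $m_x$ be the smallest selected magnitude. Let $Z$ be the union of the selections, so that $|Z|\le16s^5$.

Compute a vertex of $\{\zeta\in[-1,1]^{I\setminus Z}:\langle\zeta,x\rangle=0\text{ for all }x\in S\}$. At most $s$ of its coordinates differ from $\pm1$. Setting these to zero gives a vector $z$ with $|\langle z,x\rangle|\le s\,m_x$ for all $x\in S$.

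Draw $u$ uniformly from $\{-1,1\}^Z$. We use the Erdős–Littlewood–Offord theorem [12]: a randomly signed sum of $T$ numbers of magnitude at least $m>0$ lies in any given open interval of length $2m$ with probability at most $2^{-T}\binom T{\lfloor T/2\rfloor}\le T^{-1/2}$.

For $m_x>0$, condition on the signs outside the selection of $x$, and cover $[-sm_x,sm_x]$ by $s+1$ such intervals. This gives
$$\Pr\big(|\langle u,x\rangle|\le s\,m_x\big)\le\frac{s+1}{4s^2}\le\frac1{2s}.$$
After at most two trials in expectation, every $x\in S$ satisfies $\langle z,x\rangle=0$ or $|\langle u,x\rangle|>|\langle z,x\rangle|$. In both cases $h_{0,u+z}(x)=h_{0,u-z}(x)$.

Define
$$g_\pm=\operatorname{Maj}\big(h_{0,f},\ h_{0,\,u\pm z},\ h_{1,\,-u\pm z}\big).$$
All weights lie in $\{-1,0,1\}$, because $u$ and $z$ have disjoint supports. Since $h_{1,-u\pm z}=1-h_{0,u\mp z}$, the last two votes cancel on $S$, so $g_\pm\in\mathcal H_3(h,S)$.

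These votes also cancel on every individual $c$ with $z_c=0$. If $z_c\ne0$, then $u_c=0$ and both votes equal $\mathbf 1[\pm z_c>0]$, so $g_+$ and $g_-$ give opposite labels to $c$. Apply (3) with $r=16s^5+s\le17s^5$. ∎

### E. Proof of Proposition 1

For (a) and (b), use the constructions of Theorems 2 and 3 with $f=(1,0,\dots,0)$ and $I=\{2,\dots,d\}$. In both, the displayed model is $x_A$ and $r\le d/4$. We obtain a consistent model whose first weight is $b=1$ or $b=2V$, respectively. Its other weights form a vector $z$ with $\|z\|_\infty\le b$ and at least $3d/4-1$ entries of magnitude $b$. In particular, (a) needs only $W\ge1$.

The variable $Y=\langle z,x\rangle$ is independent of $x_1$. The decision depends on $x_1$ only if $|Y+\theta|\le bQ$, so $|\mu|\le\Pr(|Y+\theta|\le bQ)$. The summands of $Y$ are independent, centred and bounded by $bQ$, and their total variance is $\Omega(db^2Q^2)$. The Berry–Esseen theorem bounds this probability by $O(d^{-1/2})$.

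For (c), let $x^1,\dots,x^s$ be the queries and let $\eta_i=2h(x^i)-1$. Set $\theta=w_1=0$, and for $c\ge2$ set
$$w_c=\operatorname{sgn}(Y_c),\qquad Y_c=\sum_i\eta_ix^i_c.$$
This model ignores $x_1$, so $\mu=0$.

For $c\ge2$, the variables $\eta_ix^i_c$ are independent and uniform on $\{-Q,\dots,Q\}$, with variance $\sigma^2\ge Q^2/3$. We have $\mathbb EY_c^2=s\sigma^2$ and $\mathbb EY_c^4\le3s^2\sigma^4+sQ^2\sigma^2\le6s^2\sigma^4$. Hölder's inequality gives
$$\mathbb E|Y_c|\ge\frac{(\mathbb EY_c^2)^{3/2}}{(\mathbb EY_c^4)^{1/2}}\ge Q\sqrt{s/18}.$$

By symmetry in $i$, each term $\eta_ix^i_cw_c$ has mean $\mathbb E|Y_c|/s\ge Q/\sqrt{18s}$. For fixed $i$, these $d-1$ terms are independent and lie in $[-Q,Q]$. Hoeffding's inequality gives
$$\Pr\big(\eta_i\langle w,x^i\rangle\le0\big)\le e^{-(d-1)/(36s)}.$$
A union bound over $i$ completes the proof. ∎

### F. Proof of Corollary 1

Theorem 1 gives the upper bound $1+W^2/Q^2$, up to powers of $L$. For the upper bound $d$, note that $|\mathcal H|\le2^{L(d+1)}$. By Hoeffding's inequality and a union bound, $\lceil(L(d+1)+\kappa+1)/\epsilon^2\rceil$ random queries per group bind even an unbounded platform.

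For the lower bound, at least one query is needed, because $\mathcal H$ contains models with $\mu=0$ and $\mu=1$. We may therefore assume that $d$ is large. Consider a budget
$$1\le s\le c_1\min\{d,\ W^2/(Q^2L)\},$$
where $c_1$ is a small absolute constant. Theorem 3 or Proposition 1(b) produces two consistent models whose parities differ by at least $1/2>2\epsilon$. One of them is more than $\epsilon$ away from $\hat\mu$.

A platform that makes a sufficiently large constant number of rounding trials, and outputs one of the two models at random, wins with probability at least $1/3$. Its size is $2^{O(L)}\le2^\kappa$. No audit with budget $s$ is therefore $(\epsilon,\kappa)$-binding. ∎
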